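\documentclass{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Log}{\textsf{L}}
\newcommand{\ULog}{\textsf{UL}}
\newcommand{\NLog}{\textsf{NL}}
\newcommand{\PC}{\textsc{Planar Cycle}}

\begin{document}

\title[Win-Lose Games in Polynomial Time]{A Short Proof that Some Win-Lose Games are Solvable in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Win-lose bimatrix game, Nash equilibrium, triconnected components, undominated cycle}


\begin{abstract}
Datta and Krishnamurthy (2010) state that a Nash equilibrium of a win-lose bimatrix game can be found in nondeterministic logspace, and hence in polynomial time, if every triconnected component of its graph is planar, $K_5$ or $V_8$. For two subclasses, including the $K_{3,3}$-minor-free games, they state a bound of unambiguous logspace.

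We give a short proof of the polynomial time bound for all these games, planar games included. We also reduce the problem, in deterministic logspace, to finding an undominated cycle in a planar bipartite digraph. This falls short of their full statement: the space bounds follow only if that planar problem has the same bounds, which we leave open. Their argument does not supply these bounds either, since its planar lemma fails on a nine-vertex example.
\end{abstract}

\maketitle

\section{Introduction}

Every finite game has an equilibrium (Nash, 1951 \cite{Na51}), but computing one is PPAD-complete already for two players (Chen, Deng and Teng \cite{CDT09}). It stays so for win-lose games, whose payoffs are $0$ or $1$ (Abbott, Kane and Valiant \cite{AKV05}), and even for $3$-sparse win-lose games (Batziou, Fearnley, Ghosh and Savani \cite{BFGS26}).

Some restrictions do help. Codenotti, Leoncini and Resta \cite{CLR06} solve $2$-sparse win-lose games efficiently. Addario-Berry, Olver and Vetta \cite{AOV07} treat planar win-lose games in polynomial time by looking for an undominated cycle. Datta and Krishnamurthy \cite{DK10} consider three larger classes:
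\begin{enumerate}
\item games with no $K_{3,3}$ minor;
\item games with no $K_5$ minor in which each triconnected component is planar or $V_8$;
\item games in which each triconnected component is planar, $K_5$ or $V_8$.
\end{enumerate}
Their main theorem (Theorem 4.6 in \cite{DK10}) asserts an \NLog, and therefore polynomial time, procedure for all three classes, and a \ULog\ procedure for the first two.

That proof has two gaps, shown in Appendix~\ref{app}. First, it relies on the claim that every nontrivial strongly connected bipartite plane digraph has an undominated facial cycle. This claim is false. Second, it passes to a strong component, which can leave classes (2) and (3). In fact some games in these classes have no undominated cycle at all.

We prove the polynomial time bound for all three classes, with no connectivity assumption. We also show that all the work, except for finding undominated cycles in planar digraphs, can be done in deterministic logspace \Log. \emph{We do not prove the \NLog\ and \ULog\ bounds unconditionally.} We obtain them only under the assumption that this planar step has the same bound, and our own procedure for the step runs in polynomial time.

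Undominated cycles, source components and the use of directed faces come from \cite{AOV07}. The plan of solving triconnected components with subdivided virtual edges, and stitching the answers, comes from \cite{DK10}. Deleting weakly dominated strategies is classical. Our observation is that one very special deletion repairs the planar lemma and also turns the case analyses of \cite{DK10} for $K_5$ and $V_8$ into two degree counts. In addition, our stitching inspects only in-neighbours, so it needs no directed reachability tests.

Section~\ref{outline} sketches the argument and Section~\ref{prelim} fixes notation. The proofs are in Section~\ref{main}, and Section~\ref{future} states what remains open.

\section{Outline of Proof}\label{outline}

We look for a \emph{core}, a set of vertices that gives an equilibrium when each is weighted by the reciprocal of its in-degree within the set. Undominated cycles are the simplest cores.

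Suppose a vertex has a single out-neighbour, and that out-neighbour has another in-neighbour. Then the vertex can be deleted. When no such vertex is left, a strongly connected planar piece has an undominated face, and a piece built on $K_5$ has become planar. A piece built on $V_8$ either has an evident undominated cycle or is itself a core.

At a separating pair, either one side can be discarded, or the two vertices receive their arcs from opposite sides. In the second case each side is represented in the other by a directed path, and cores containing these paths fit together.

\section{Background and Preliminaries}\label{prelim}

\subsection{Win-Lose Bimatrix Games}

The graph $G$ of a win-lose game has the rows and the columns as its two colour classes. It has an arc $v\to w$ when the strategy $v$ earns $1$ against the strategy $w$. Planarity, minors and decompositions refer to the underlying undirected graph.

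A vertex \emph{dominates} a set if it has at least two out-neighbours in it. A directed cycle is \emph{undominated} if no vertex, on or off the cycle, dominates it. Such a cycle is induced.

\begin{definition}
Let $S$ be a nonempty set of vertices such that each $w\in S$ has $d_S(w)\ge1$ in-neighbours in $S$. Give $w$ the \emph{weight} $x(w)=1/d_S(w)$ if $w\in S$, and $x(w)=0$ otherwise. The \emph{payoff} of $v$ is $\pi(v)=\sum_{v\to w}x(w)$. We call $S$ a \emph{core} if $\pi(v)\le1$ for every vertex $v$.
\end{definition}

A vertex that does not dominate $S$ satisfies this inequality automatically. In particular, an undominated cycle is a core.

\begin{lemma}\label{nash}
Every vertex of a core $S$ has payoff exactly $1$. Normalizing the weights on each colour class gives a Nash equilibrium.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{v\in S}\pi(v)=\sum_{w\in S}d_S(w)x(w)=|S|$. Since $S$ spans an arc, it meets both colour classes. Each player uses only strategies of maximum payoff.
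\end{proof}

Call a digraph \emph{admissible} if it is nonempty and bipartite, has no cycle of length two, and every vertex has an in-neighbour. \PC\ is the problem of finding an undominated cycle in an admissible planar digraph. Lemmas~\ref{reduce} and~\ref{planar} will show that one exists.

An \Log, \ULog\ or \NLog\ \emph{procedure} computes a function of polynomial length for which both ``output bit $i$ is $0$'' and ``output bit $i$ is $1$'' are in the named class. A deterministic logspace machine that calls such a procedure is again one: in the nondeterministic cases, guess and verify each requested bit.

\subsection{Minor-free Graphs and Triconnected Decomposition}

The graph $V_8$ is an $8$-cycle together with its four long diagonals. We use only that it is cubic. The triconnected components of a $K_{3,3}$-minor-free graph are planar or $K_5$ (Asano, 1985 \cite{As85}), so class (3) contains classes (1) and (2).

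In a tree decomposition with bags $B_t$, the \emph{adhesion sets} are the intersections of adjacent bags. The \emph{torso} at $t$ is the undirected graph induced on $B_t$, with each adhesion set at $t$ made a clique. Every graph has a tree decomposition, with nonempty bags and adhesion sets of size at most two, in which each torso is a triconnected component or has at most two vertices. It is obtained by joining the triconnected component trees of the blocks, and it is computable in \Log\ (see \cite{DLNTW09,DNTW09} and Section 3.3 of \cite{DK10}).

\section{Finding a Nash Equilibrium}\label{main}

If $G$ has no arcs, any pair of strategies is an equilibrium. An arc $v\to w$ gives a pure equilibrium if $w\to v$ is also an arc, or if $v$ has no in-neighbour. In all other cases, deleting the isolated vertices leaves an admissible digraph with the same cores. These steps are in \Log, so we assume that $G$ is admissible.

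\begin{definition}
A vertex is \emph{redundant} if it has exactly one out-neighbour, and that out-neighbour has in-degree at least two. An admissible digraph is \emph{reduced} if it is strongly connected and has no redundant vertex.
\end{definition}

\begin{lemma}\label{reduce}
Given an admissible digraph $D$, one can find in polynomial time a reduced induced subgraph $D^\circ$ such that no vertex outside $D^\circ$ dominates $V(D^\circ)$. Hence cores and undominated cycles of $D^\circ$ remain so in $D$.
\end{lemma}

\begin{proof}
As long as possible, delete a redundant vertex, or pass to a proper strong component that no arc enters. Both steps preserve admissibility. A discarded vertex has at most one out-neighbour among those that remain.
\end{proof}

A \emph{link} is a directed path of length two or three whose inner vertices meet no other arcs. A \emph{piece} over an undirected graph $H$ is an admissible digraph obtained from the vertex set of $H$ by adding arcs, and links with new inner vertices, between vertices adjacent in $H$.

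The next four lemmas are proved in the subsections below.

\begin{lemma}\label{planar}
In a reduced plane digraph, some face is bounded by an undominated cycle.
\end{lemma}

\begin{lemma}\label{k5}
If $D$ is a piece over $K_5$, then $D^\circ$ is planar.
\end{lemma}

\begin{lemma}\label{v8}
A core of a piece over a cubic graph can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{stitch}
Let an admissible digraph $G$ be given with a tree decomposition whose adhesion sets have size at most two. One can construct in \Log\ a list of pieces, each over some torso $H$ and of size $O(|V(H)|^2)$, such that a core of $G$ is computable in \Log\ from any choice of one core in each piece.
\end{lemma}

\begin{theorem}\label{thm}
Consider the win-lose bimatrix games in classes (1), (2) and (3).
\begin{enumerate}
\item[(a)] A Nash equilibrium can be found in polynomial time.
\item[(b)] A Nash equilibrium can be found in deterministic logspace with calls to any procedure for \PC. Thus, if \PC\ has an \Log, \ULog\ or \NLog\ procedure, then so do all three classes.
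\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{nash} and~\ref{stitch}, it is enough to find cores of pieces over planar graphs, $K_5$ and $V_8$. A piece over a planar graph is planar. In the first two cases, compute $D^\circ$, embed it and test its faces; this succeeds by Lemmas~\ref{reduce}, \ref{planar} and~\ref{k5}. In the third case use Lemma~\ref{v8}. This proves (a).

For (b), pass the pieces over planar torsos to the given procedure. The other pieces have bounded size, so their cores can be found by exhaustive search.
\end{proof}

\begin{remark}
The same proof gives (a) whenever each triconnected component is planar, $K_5$ or any cubic graph.
\end{remark}

\subsection{Stitching Cores Together}

Suppose a core contains an inner vertex of a link from $u$ to $v$. Every vertex of a core has an in-neighbour and an out-neighbour in it, so the core contains the whole link. The first inner vertex has weight $1$, so $u$ has no other out-neighbour in the core. The last inner vertex has payoff $1$, so $v$ has weight $1$ and no other in-neighbour in the core.

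\begin{lemma}\label{two}
Let $D_1$ and $D_2$ share exactly two vertices $u,v$, and have the same arcs between them. Let $S_1$ be a core of $D_1$ containing a link from $u$ to $v$, and $S_2$ a core of $D_2$ containing a link from $v$ to $u$. Delete the inner vertices of these two links from $S_1\cup S_2$ and from $D_1\cup D_2$. The remaining set is a core of the remaining digraph.
\end{lemma}

\begin{proof}
By the remarks above, $u$ keeps its in-degree from $S_1$ and had weight $1$ in $S_2$. Likewise $v$ keeps its in-degree from $S_2$ and had weight $1$ in $S_1$. Other in-degrees are unchanged. So no weight increases on either side, and every vertex other than $u,v$ still has payoff at most $1$. The out-neighbours of $u$ in the new set all come from $D_2$, and those of $v$ all come from $D_1$. Their payoffs are therefore at most $1$ too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stitch}]
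Root the tree. Let $V_t$ be the union of the bags at and below $t$. Let $A_t$ be the adhesion set between $t$ and its parent (empty at the root), and put $I_t=V_t\setminus A_t$. All neighbours of $I_t$ lie in $V_t$.

\smallskip
\emph{Choosing the root.} Call $t$ \emph{closed} if
\begin{itemize}
\item every vertex of $A_t$ has an in-neighbour in $V_t$, and
\item if some vertex dominates $A_t$, then some vertex of $V_t$ does.
\end{itemize}
The root is closed. Choose a closed node $r$ with no closed proper descendant. Then $G[V_r]$ is admissible. Its cores are cores of $G$, since an outside vertex dominating $A_r$ earns no more than an inside one.

Replace $G$ by $G[V_r]$ and the tree by the subtree at $r$. No proper descendant $c$ becomes closed. Indeed, if a discarded vertex dominated $A_c$, then $A_c=A_r$, so a vertex of $V_r$ still dominates $A_c$. Now only the root is closed, which implies:
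\begin{equation}\label{star}
\text{no vertex of $V_t$ dominates $A_t$, for any node $t$.}\tag{$*$}
\end{equation}

\smallskip
\emph{The pieces.} Call $t$ a \emph{passage from $u$ to $v$} if $A_t=\{u,v\}$, the vertex $u$ has no in-neighbour in $V_t$, and $v$ has one in $I_t$. When $t$ is the root or a passage, form $D_t$ from $G[B_t]$ as follows.
\begin{itemize}
\item Whenever some child is a passage from $u'$ to $v'$, add one link from $u'$ to $v'$, and assign it to the first such child.
\item If $t$ is a passage from $u$ to $v$, add a \emph{return link} from $v$ to $u$.
\end{itemize}
Choose the lengths of the links to respect the colouring.

To see that $D_t$ is a piece, we must find an in-neighbour for each $w\in B_t$. If $t$ is a passage starting at $w$, the return link provides one. Otherwise $w$ has an in-neighbour in $V_t$. We are done unless it lies in $I_c$ for a child $c$, in which case $w\in A_c$. If $c$ is a passage, it ends at $w$, and a link enters $w$.

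If $c$ is not a passage, every vertex of $A_c$ has an in-neighbour in $V_c$. As $c$ is not closed, some vertex $y$ dominates $A_c$. It cannot lie in $I_{c'}$ for a child $c'$ of $t$, for then $A_{c'}=A_c$, against \eqref{star}. It cannot lie outside $V_t$, for then $A_t=A_c$, whereas the start of the passage $t$ has no in-neighbour in $V_t$. Hence $y\in B_t$, and $y\to w$ is an arc of $D_t$.

\smallskip
\emph{Stitching.} Let $S_t$ be a core of $D_t$. Among the root and the passages, choose a deepest node $s$ whose core contains no return link; the root is a candidate. Declare $s$ \emph{used}, and recursively declare a child of a used node $t$ used if its assigned link lies in $S_t$. By the choice of $s$, the core of every other used node contains its return link.

Let $W$ be the union of the used bags. Applying Lemma~\ref{two} from $s$ downwards, and dropping the inner vertices of the remaining links, shows that
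\[
S=\bigcup_{t\text{ used}}(S_t\cap B_t)
\]
is a core of $G[W]$, with $S\cap B_s=S_s\cap B_s$.

It remains to check that no $y\notin W$ dominates $S$. If $y\in V_s$, then $y\in I_c$ for an unused child $c$ of a used node. Its neighbours in $W$ lie in $A_c$, and \eqref{star} applies. If $y\notin V_s$, then $s$ is a passage from some $u$ to some $v$, and $y$ has no neighbours in $W$ besides these two. But $u\notin S$, because its only in-neighbour in $D_s$ lies on the return link. So $S$ is a core of $G$.

All the tests above involve only adjacency in $G$, membership in bags and cores, and walks along parent pointers. They are in \Log.
\end{proof}

\subsection{Undominated Faces in Planar Graphs}

\begin{proof}[Proof of Lemma~\ref{planar}]
We work on the sphere, and call a face \emph{directed} if a directed cycle bounds it.

Every closed disc bounded by a directed cycle contains a directed face. To see this, take a minimal such disc inside it. An arc in its interior would lie on a directed cycle, by strong connectivity. That cycle either stays in the disc, or contains a path across the disc between two distinct boundary vertices. Such a path forms a directed cycle with one of the two boundary segments. Either way there would be a smaller disc.

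Suppose now that the boundary of every directed face is dominated. Let $F$ be a directed face with boundary $C$, and let $v$ dominate $C$. If $v\in C$, let $K$ be a chord $v\to b$ of $C$. Otherwise let $K$ be a path $a\leftarrow v\to b$ with $a,b\in C$. In both cases $K$ divides the complement of $F$ into two closed discs, which we call \emph{pockets}.

Over all choices of $F$ and $K$, take an inclusion-minimal pocket $L$. It is bounded by $K$ and a directed subpath $P$ of $C$. Since the face $F$ lies on the other side of $P$,
\begin{equation}\label{dagger}
\text{every arc incident with a vertex of $L\setminus K$ lies in $L$.}\tag{$\dagger$}
\end{equation}

\smallskip
\emph{The pocket $L$ contains a directed cycle.} Suppose not. If $K$ is a chord, then $P$ runs from $v$ to $b$. Otherwise, name $a$ and $b$ so that $P$ runs from $a$ to $b$. The graph is simple and bipartite, so $P$ has an inner vertex. Start there and follow arcs of $L$ for as long as possible without entering $b$. This walk is finite. It avoids $K$, because every vertex of $K$ other than $b$ reaches the starting point within $L$. By \eqref{dagger}, its last vertex has $b$ as its only out-neighbour. Since also $v\to b$, that vertex is redundant, a contradiction.

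\smallskip
\emph{There is a smaller pocket.} We now know that $L$ contains a directed face $F'$. Let $C'$ be its boundary, and choose $v'$ and $K'$ for it as above. We claim that $K'$ can be chosen inside $L$.

No arc outside $L$ has both ends in $L$. By \eqref{dagger} both ends would be on $K$, and two vertices of $K$ are either joined in $K$ already or have the same colour. So if $K'\not\subseteq L$, then $v'\notin L$, and both ends of $K'$ lie on $K$. Having the same colour, they are $a$ and $b$. But then $v$ dominates $C'$ through arcs of $L$, and we use $v$ in place of $v'$.

With $C'\cup K'\subseteq L$, the complement of $L$ is connected and lies in one of the two pockets of $F'$ and $K'$. The other pocket lies in $L$ and misses $F'$. This contradicts the minimality of $L$.
\end{proof}

\subsection{Cores in $K_5$ and $V_8$}

Let $D$ be a piece. By strong connectivity, each link either lies wholly in $D^\circ$ or has no inner vertex there. In the first case \emph{the link ends at a vertex of in-degree one in $D^\circ$}, since its last inner vertex is not redundant.

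\begin{proof}[Proof of Lemma~\ref{k5}]
If $D^\circ$ is not planar, each of the ten pairs of vertices of $K_5$ is joined in $D^\circ$ by an arc or a link. At least four pairs are monochromatic, and these are joined by links. Four such links end at four distinct vertices of in-degree one. But the six connections among those four vertices give them total in-degree at least six.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{v8}]
Suppose two vertices $u,v$ of the cubic graph are joined twice in $D^\circ$. One connection is a link, say from $u$ to $v$. Then $v$ has in-degree one, so the other runs from $v$ to $u$, and together they form a directed cycle. If the second connection is a link, no further arc enters a vertex of the cycle. If it is an arc, every further such arc comes from outside the cycle and ends at $u$. In both cases the cycle is undominated.

Otherwise $D^\circ$ has maximum degree at most three. Each vertex has (in-degree, out-degree) equal to $(1,1)$, $(2,1)$ or $(1,2)$. The last two types are equally numerous, say $k$ of each. As no vertex is redundant, the $2k$ arcs entering type $(2,1)$ all leave type $(1,2)$. They are therefore all the arcs leaving that type.

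Take $S=V(D^\circ)$. A vertex of type $(1,2)$ has payoff $\frac12+\frac12$, and every other vertex has a single out-neighbour. So $S$ is a core.
\end{proof}

\section{Conclusion and Future Work}\label{future}

Games in classes (1)--(3) are solvable in polynomial time, and they reduce in logspace to \PC. To recover the full statement of \cite{DK10}, it would suffice to give a \ULog\ procedure for \PC. In view of Hoza's theorem that $\NLog=\ULog$ (see \cite{PV26}), an \NLog\ procedure would do. We have neither. The obstacle in our method is the repeated deletion in Lemma~\ref{reduce}, and Example~\ref{ex1} shows that it cannot just be omitted.

\appendix

\section{Two Examples}\label{app}

\begin{example}\label{ex1}
Take the directed path
\[
a\to x\to b\to y\to c\to z\to d
\]
and two more vertices $p,q$, with arcs
\[
p\to a,\quad p\to c,\quad p\to d,\quad b\to p,\qquad
q\to a,\quad q\to b,\quad q\to c,\quad d\to q.
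\]
This digraph is strongly connected and bipartite, with $\{a,b,c,d\}$ as one colour class. Draw the path along the equator and $p,q$ at the poles. The graph is a subdivision of a $3$-connected graph, so its faces do not depend on the drawing.

Every face meets a pole, so a directed face uses $b\to p$ or $d\to q$. Of the four faces at these arcs, only $axbp$ and $czdq$ are directed. The first is dominated by $q$ and the second by $p$. (The cycle $bpdq$ is undominated, but it is not a face.)

This refutes Lemmas 3.6 and 4.2 of \cite{DK10}. The former is attributed there to Theorem 3.4 of \cite{AOV07}; our claim concerns the statement as quoted in \cite{DK10}. The polynomial time theorem of \cite{AOV07} is true, as Lemmas~\ref{reduce} and~\ref{planar} confirm.
\end{example}

\begin{example}
For $i=1,2,3$ take a path $a_i\to m_i\to n_i\to v_i$, and add $v_i\to a_j$ for all $j\ne i$. This is a subdivided $K_{3,3}$, the obstruction noted in \cite{AOV07}. Add a vertex $z$ with arcs $m_1\to z$ and $m_2\to z$. The result is a bipartite subdivision of $V_8$, so the game lies in classes (2) and (3).

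Every directed cycle contains two vertices $a_i,a_j$, and is dominated by $v_k$, where $k$ is the third index. So there is no undominated cycle. The vertices other than $z$ do form a core.
\end{example}

\end{document}
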